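# Compositional Robustness of Continuous-Time Markov Chains under Relative Rate Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parallel compositions of independent finite continuous-time Markov chains in which component $j$ has $n_j$ states and its transition rates carry relative errors of at most $\eta_j$. The errors may depend on the other components and on hidden state. We prove that timed reachability probabilities change by at most $100\sum_j n_j^2\eta_j$, for all rates, deadlines and goal sets. For $n_j\ge4$, the order $\min\{1,\sum_j n_j^2\eta_j\}$ is attained in the presence of one further, unperturbed component. For until probabilities we prove a bound $O(\sum_j n_j^3\eta_j)$, which gives approximate preservation of CSL without next. The until bound extends to interacting components at a cost linear in the expected number of interactions.

## 1 Introduction

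Large continuous-time Markov chains (CTMCs) are usually assembled from small parts. A reliability model with twenty repairable units has a million states, but only forty parameters. These parameters are estimates, and the assumption that the units are independent is itself an approximation. The question is whether model checking such a model says anything about the real system.

Spork, Baier, Katoen, Klüppelholz and Piribauer [17] introduced $(\varepsilon,\delta)$-bisimulation to address this question, naming tolerances for the components of a fault tree as an application. They prove that timed reachability probabilities of related states differ by at most
$$1-e^{-qt(e^\delta(1+\varepsilon)-1)},\tag{1}$$
where $q$ is the largest exit rate and $t$ the deadline. This bound charges an error to every step, so it becomes trivial when repairs are fast and missions are long. Their refinements for $\varepsilon=0$ still involve $qt$, or need a spectral decomposition of the whole chain. They ask for more useful bounds and for approximate preservation of the logic CSL.

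Their tightness example shows that the dependence on $qt$ is unavoidable if errors can create new transitions. We therefore consider *relative* errors on existing transitions. For independent components, we show that the error is then controlled by a sum with one term per component. Each term is bounded in terms of the size and tolerance of that component alone.

**Example 1.** Consider $m$ independent units, each failing and being repaired at its own rates, and let $G$ be any set of configurations, such as the top event of a static fault tree. Suppose that each true rate deviates from the modelled one by a fraction of at most $\eta<1/(3m)$. The deviation may depend on which other units are down and on an unmodelled environment. By Theorem 8, the probability of reaching $G$ by any deadline changes by at most $3m\eta/(1-3m\eta)$.

For $m=20$ and $\eta=10^{-3}$ this is below $0.064$. In comparison, let $q$ be at least one per hour and $t$ one year. Then (1) exceeds $0.999$ already for $\varepsilon=0$ and $e^\delta=1.001$.

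**Main Contributions.**

- We define perturbations of networks of CTMCs. They cover $(0,\delta)$-bisimilar chains of any size, and $(\varepsilon,\delta)$-bisimulation quotients that omit no transition (Section 3).
- We assign a condition number to each CTMC and prove that it is at most $50n^2$ for every chain with $n$ states (Section 4).
- For timed reachability, we show that the condition numbers of independent components add. This gives an absolute bound and, for small tolerances, a relative bound suitable for rare events. The order of the absolute bound is optimal when an unperturbed clock component may be present (Section 5).
- We prove a cubic bound for until formulas and deduce approximate preservation of CSL without next for parallel compositions. For interacting components, only the interactions have to be counted (Section 6).

**Related Work.** O'Cinneide [14] showed that relative errors in a transition matrix change the stationary distribution by a factor depending only on the error and the number of states. See [18] for refinements, and [3,16] for analogues for values of stochastic games. Norris, Peres and Zhai [13] bound the point probabilities of hitting times in terms of the number of states. These results involve the size of the whole chain, which is exponential in the number of components.

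Error bounds for transient behaviour typically grow with the horizon, or use ergodicity estimates, Lyapunov functions or other data of the particular chain [7,12,15,19]. Bisimulation metrics are compositional [5], but they control the accumulation of errors over many steps by discounting. Assume-guarantee rules for uncertain discrete-time models are developed in [11]. Our perturbations follow the semantics of interval and imprecise CTMCs [8,10]. We know of no earlier error bound for timed properties that is uniform in the rates and the deadline and polynomial in the sizes of the components.

The proofs use taboo probabilities and last-exit decompositions [4] and the renewal equation for return probabilities [9]. Lemma 14 is in the spirit of Tanaka's formula and of estimates for local times on curves, such as [2]. The relaxation of thresholds in Corollary 12 follows robust PCTL [6].

## 2 Preliminaries

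**Markov chains.** A CTMC has a finite state space $S$, an initial state, a labelling, exit rates $E$ and jump probabilities $\mathbf P$. We set $R(x,y)=E(x)\mathbf P(x,y)$ for $x\neq y$ and $R(x,x)=0$. The generator is $Qf(x)=\sum_yR(x,y)(f(y)-f(x))$. Paths $(X_t)$ are right-continuous.

We write $p_{xy}(t)$ for the probability of being in $y$ at time $t$ when starting in $x$. We write $p^B_{xy}(t)$ for the probability that, in addition, the path stays in $B$ during $[0,t]$. Both are $0$ for $t<0$.

**Functions.** Convolution is denoted by $*$ and the unit mass at $0$ by $\mathbf 1_0$. The norm $\|\cdot\|_1$ is that of $L^1(\mathbb R)$, or the total variation norm for measures. If $w$ vanishes on $(-\infty,0)$ and is $C^1$ on $[0,\infty)$, let $\mathrm{TV}(w)=|w(0)|+\int_0^\infty|w'|$. Then $\mathrm{TV}(f*w)\le\|f\|_1\mathrm{TV}(w)$. For a function $w$ on $\mathbb R$ and a measure $\nu$ on $(0,\infty)$, put
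$$\Delta_rw(t)=w(t+r)-w(t),\qquad J_\nu(w)=\int\|\Delta_rw\|_1\,\nu(dr).$$

**Properties.** Let $A,G\subseteq S$ and let $I\subseteq[0,\infty)$ be a nonempty closed interval. A path satisfies $A\,\mathsf U^IG$ if there is $t\in I$ with $X_t\in G$ and $X_s\in A$ for all $s<t$. Timed reachability is $\lozenge^IG=S\,\mathsf U^IG$. We use CSL as in [1], with such intervals and without the next operator.

**Bisimulation.** A reflexive and symmetric relation $\mathcal R$ is an $(\varepsilon,\delta)$-bisimulation [17] if related states $x,z$ have equal labels, $|\ln E(x)-\ln E(z)|\le\delta$, and $\mathbf P(x,B)\le\mathbf P(z,\mathcal R(B))+\varepsilon$ for all $B\subseteq S$. Two chains are compared through their initial states in the disjoint union.

## 3 Perturbations of Networks of CTMCs

**Definition 2.** Let $\mathcal M_1,\dots,\mathcal M_m$ be CTMCs with state spaces $S_j$ of size $n_j$ and rates $R_j$. Regard $R_j$ as a rate function on $S=\prod_jS_j$ that changes only coordinate $j$. A *network* is a CTMC on $S$ with rates
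$$R=R_0+R_1+\dots+R_m,$$
where $R_0\ge0$ is arbitrary. Transitions due to $R_0$ are *global*. If $R_0=0$, the network is the *parallel composition* $\mathcal M_1\|\cdots\|\mathcal M_m$.

Global transitions model, for example, common-cause failures and synchronisations.

**Definition 3.** Let $\mathcal M$ be a network and $\eta=(\eta_0,\dots,\eta_m)\ge0$. A CTMC $\mathcal N$ is an *$\eta$-perturbation* of $\mathcal M$ if there is a map $\alpha\colon S^{\mathcal N}\to S$, preserving labels and the initial state, such that
$$\big|R^{\mathcal N}(z,\alpha^{-1}(y))-R(x,y)\big|\le\sum_{j=0}^m\eta_jR_j(x,y)$$
whenever $x=\alpha(z)$ and $y\ne x$. Properties of $\mathcal N$ are evaluated on the image of its path under $\alpha$. If $R_0=0$, we take $\eta_0=0$.

The finite chain $\mathcal N$ may be arbitrarily large and need not be a composition. In particular, a perturbation may destroy the independence of the components.

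**Proposition 4.** *Regard $\mathcal M$ as a parallel composition with a single component.*

1. *Every chain that is $(0,\delta)$-bisimilar to $\mathcal M$ is strongly bisimilar to an $(e^\delta-1)$-perturbation of $\mathcal M$.*
2. *Let $\alpha\colon S^{\mathcal N}\to S$ preserve the initial state, and let the equivalence with classes $\{x\}\cup\alpha^{-1}(x)$ be an $(\varepsilon,\delta)$-bisimulation. Suppose that $\mathbf P(z,z')>0$ implies $\mathbf P(\alpha(z),\alpha(z'))>0$. Then $\mathcal N$ is an $(e^\delta(1+\varepsilon/p_{\min})-1)$-perturbation of $\mathcal M$, where $p_{\min}$ is the least positive jump probability of $\mathcal M$.*

If each $\mathcal N_j$ is an $\eta_j$-perturbation of $\mathcal M_j$, the product of the maps makes $\mathcal N_1\|\cdots\|\mathcal N_m$ an $\eta$-perturbation of $\mathcal M_1\|\cdots\|\mathcal M_m$. Hence Proposition 4 can be applied to each component separately.

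## 4 The Condition Number of a Component

**Definition 5.** The *condition number* of a CTMC $\mathcal M$ with $n$ states is
$$K(\mathcal M)=n+\sum_{i,k}R(i,k)\int_0^\infty|p_{ki}(t)-p_{ii}(t)|\,dt.$$

For a two-state chain with rates $a$ and $b$, not both zero, the relevant integrands equal $e^{-(a+b)t}$. Thus $K=3$, as used in Example 1.

In general, the integrands can oscillate and can decay on many different time scales. We bound them through excursions. For a state $i$ of an irreducible chain, let $f_{ki}$ be the density of the hitting time of $i$ from $k\ne i$, and define
$$\nu_i(dr)=\sum_kR(i,k)f_{ki}(r)\,dr,\qquad\Lambda_i=J_{\nu_i}(p_{ii}).$$

**Theorem 6.** *In every irreducible CTMC with $n$ states, $1+\Lambda_i\le50n$ for all $i$.*

*Proof sketch.* We group the states by the binary order of magnitude of their stationary probabilities, and split $p_{ii}$ according to the heaviest group visited. Each piece solves a renewal equation. An interpolation inequality bounds its contribution by a constant times the total mass of the states it may use, divided by the mass of one state in its heaviest group. These ratios sum to $O(n)$. ∎

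**Corollary 7.** *Every CTMC $\mathcal M$ with $n$ states satisfies $K(\mathcal M)\le50n^2$.*

## 5 Timed Reachability in Parallel Compositions

**Theorem 8.** *Let $\mathcal N$ be an $\eta$-perturbation of $\mathcal M=\mathcal M_1\|\cdots\|\mathcal M_m$, and let*
$$\kappa=\sum_{j=1}^m\eta_jK(\mathcal M_j)\le50\sum_{j=1}^mn_j^2\eta_j.$$
*For any $G$ and $I$, let $P$ and $P'$ be the probabilities of $\lozenge^IG$ in $\mathcal M$ and $\mathcal N$. Then*
$$|P'-P|\le\frac{\kappa}{1-\kappa}\qquad\text{if }\kappa<1,\tag{2}$$
$$\Big|\ln\frac{P'}P\Big|\le5\kappa\ln\frac eP\qquad\text{if }\kappa\le\tfrac1{10}\text{ and }P>0.\tag{3}$$
*In particular, $|P'-P|\le2\kappa$ for every value of $\kappa$.*

*Proof sketch.* The error is at most the expected sum of the absolute jumps of the value function along a path, weighted by the tolerances. A last-exit decomposition bounds the jumps due to component $j$ by a convolution with a measure of mass $K(\mathcal M_j)$. This inequality holds entrywise, so it survives multiplication by the transition probabilities of the other components. A bootstrapping argument transfers the estimate from paths of $\mathcal M$ to paths of $\mathcal N$. ∎

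The factor $\ln(e/P)$ in (3) is necessary. If a state is left for good at rate $1$, it is occupied at time $t$ with probability $P=e^{-t}$, and rate $1+\eta$ gives $P'=P^{1+\eta}$.

Neither the sum over the components nor the exponent $2$ can be improved in general.

**Theorem 9.** *Let $n_1,\dots,n_m\ge4$ and $\eta_1,\dots,\eta_m\ge0$. There are a parallel composition $\mathcal M$ of components with $n_1,\dots,n_m$ states and one further component with tolerance $0$, an $\eta$-perturbation $\mathcal N$, a set $G$ and a deadline $t$ such that*
$$\Pr\nolimits^{\mathcal N}(\lozenge^{[0,t]}G)-\Pr\nolimits^{\mathcal M}(\lozenge^{[0,t]}G)\ge\frac1{400}\min\Big\{1,\sum_{j=1}^mn_j^2\eta_j\Big\}.$$

*Proof sketch.* Half of the states of a component form a fast path, which amplifies a bias $\eta$ to order $n\eta$. The other half are traps that act on separate time scales. The extra component is a clock. The perturbation reads the clock and uses the same path once on each time scale. ∎

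## 6 Until Formulas, Interaction and CSL

Seen from one component, an until formula asks whether a moving goal is reached before a moving forbidden set. Making these sets absorbing destroys the product structure, so Theorem 8 does not apply. A different argument handles this situation, and it handles global transitions as well.

**Theorem 10.** *Let $\mathcal N$ be an $\eta$-perturbation of a network $\mathcal M$, and let $P$ and $P'$ be the probabilities of $A\,\mathsf U^IG$ in $\mathcal M$ and $\mathcal N$. Suppose that, from every state, the expected number of global transitions of $\mathcal M$ up to time $\sup I$ is at most $D<\infty$. Then (2), (3) and $|P'-P|\le2\kappa$ hold with*
$$\kappa=(1+D)\Big(\eta_0+10^4\sum_{j=1}^mn_j^3\eta_j\Big).$$
*For a parallel composition, one can take $D=0$ and $\eta_0=0$.*

*Proof sketch.* Fix a state of one component and condition on the paths of all other components. Let $a(s)$ be the probability of being in that state at time $s$ with the outcome undecided, and let $b(s)$ be the value there. The function $b$ may be very irregular. However, $a$ is a difference of two mixtures of shifted return probabilities, and Theorem 6 controls its increments. It follows that $ab$ solves a renewal equation with a source of bounded mass. A second application of Theorem 6 controls the increments of $ab$, and hence those of $b$ weighted by $a$. ∎

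**Remark 11.** Global transitions cannot be admitted free of charge. Every CTMC with $2^m$ states is a network of $m$ two-state components with only global transitions. For a symmetric random walk started in the middle of a path of that length, $\eta_0=2^{-m}$ already changes the probability of reaching the left end first by a constant.

For a CSL formula $\Phi$ and $\theta\in\mathbb R$, define its relaxation $\Phi^\theta$ as follows. Atomic propositions are unchanged, conjunctions are treated componentwise, and
$$(\neg\Phi)^\theta=\neg(\Phi^{-\theta}),\qquad(\mathsf S_{\ge p}\Phi)^\theta=\mathsf S_{\ge p-\theta}\Phi^\theta,$$
$$\big(\mathsf P_{\ge p}(\Phi\,\mathsf U^I\Psi)\big)^\theta=\mathsf P_{\ge p-\theta}(\Phi^\theta\,\mathsf U^I\Psi^\theta).$$
Strict lower bounds are treated in the same way, and upper bounds are expressed by negation. Thresholds may leave $[0,1]$.

**Corollary 12.** *Let $\mathcal N$ be an $\eta$-perturbation of a parallel composition, and let $\theta=2\cdot10^4\sum_jn_j^3\eta_j$. For every CSL formula $\Phi$ without next and every state $z$ of $\mathcal N$,*
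$$\alpha(z)\models\Phi^{-\theta}\ \Longrightarrow\ z\models\Phi\ \Longrightarrow\ \alpha(z)\models\Phi^{\theta}.$$

The tolerance $\theta$ depends neither on the time bounds in $\Phi$ nor on its nesting depth.

## 7 Conclusion and Future Work

For parallel compositions, the effect of relative rate errors on timed properties can be bounded without constructing the product and without knowing the rates or the deadline. For components of bounded size, the bound is linear in their number. For timed reachability, its order is optimal in the sense of Theorem 9.

We have not determined the optimal exponent for until formulas, which lies between $2$ and $3$. We also do not know whether the linear dependence on $D$ is optimal. The universal constants are not optimised. For timed reachability in a concrete model, the numbers $K(\mathcal M_j)$ should be used in place of $50n_j^2$.

## A Proofs of Section 3

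**Proof of Proposition 4.** For item 1 we use the product construction of [17, Sec. 3.3]. Let $x\in S$ and $z\in S^{\mathcal N}$ be related. The condition on jump probabilities with $\varepsilon=0$ and the max-flow min-cut theorem give a coupling of $\mathbf P(x,\cdot)$ and $\mathbf P(z,\cdot)$ supported on related pairs.

Define a chain on the related pairs $(x,z)$, with this coupling as jump distribution and with exit rate $E(z)$. The projection to $z$ induces a strong bisimulation. Under the projection $\alpha$ to $x$, the rate into $\alpha^{-1}(y)$ is $E(z)\mathbf P(x,y)$ for $y\ne x$. This is within a factor $e^{\delta}$ of $R(x,y)$.

For item 2, let $x=\alpha(z)$ and $y\ne x$. We have $|\mathbf P(z,\alpha^{-1}(y))-\mathbf P(x,y)|\le\varepsilon$, and both terms vanish if the second does. So the difference is at most $h\,\mathbf P(x,y)$, where $h=\varepsilon/p_{\min}$. The rate from $z$ into $\alpha^{-1}(y)$ therefore lies between $e^{-\delta}(1-h)R(x,y)$ and $e^\delta(1+h)R(x,y)$. Finally, $1-e^{-\delta}(1-h)\le e^\delta(1+h)-1$. ∎

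## B Proofs of Section 4

**Lemma 13.** *Let $U_0\ge U_1\ge\dots\ge U_d$ be convex, nonincreasing, $M$-Lipschitz functions from $[0,\infty)$ to $[0,1]$. Let $y_0=0$ and $y_1,\dots,y_d\ge0$ satisfy $\sum_j|y_j-y_{j-1}|\le V$. Then*
$$\sum_{j=1}^d(U_{j-1}-U_j)(y_j)\le1+2\sqrt{MV}.$$

*Proof.* Let $N=\lfloor\sqrt{MV}\rfloor+1$ and $h=M/N$. For $\theta\ge0$ put
$$\ell_j(\theta)=\inf_{y\ge0}\big(U_j(y)+\theta y\big)\in[0,1].$$
This is concave in $\theta$ and nonincreasing in $j$. Define
$$W_j(y)=\max_{1\le k\le N}\big(\ell_j(kh)-khy\big),\qquad F_j=U_j-W_j\ge0.$$
Since $\ell_j(M)=U_j(0)$, we have $F_j(0)=0$.

Suppose that $U_j$ and $W_j$ are differentiable at $y$. Then $-U_j'(y)\in[0,M]$ maximises the concave function $\theta\mapsto\ell_j(\theta)-\theta y$. Hence the maximum defining $W_j(y)$ is attained at a grid point within $h$ of $-U_j'(y)$. This grid point equals $-W_j'(y)$. It follows that $F_j$ is $h$-Lipschitz, and
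$$\sum_j(F_{j-1}-F_j)(y_j)\le\sum_j\big(F_{j-1}(y_j)-F_{j-1}(y_{j-1})\big)\le hV.$$
Moreover,
$$\sum_j(W_{j-1}-W_j)(y_j)\le\sum_{k=1}^N\sum_j(\ell_{j-1}-\ell_j)(kh)\le N.$$
The claim follows from $N+MV/N\le1+2\sqrt{MV}$. ∎

**Lemma 14.** *Let $\nu$ be a finite atomless measure on $(0,\infty)$ with $1+\int r\,\nu(dr)\le M$. Let $\beta\ge0$, and let $c\ge0$ be continuous on $[0,\infty)$. Suppose that $w\ge0$ vanishes on $(-\infty,0)$, is $C^1$ on $[0,\infty)$, and satisfies there*
$$w'(t)=\int\big(w(t-r)-w(t)\big)\nu(dr)-\beta w(t)+c(t),\tag{4}$$
*with $w(0)+\|c\|_1\le1$. Then*
$$\|\beta w\|_1\le1,\qquad\mathrm{TV}(w)\le8M,\qquad J_\nu(w)\le2+4\sqrt{M\,\mathrm{TV}(w)}.$$

*Proof.* For $t,y\ge0$ define
$$U_t(y)=(w(t)-y)^++\int\nu(dr)\int_{t-r}^t(w(s)-y)^+ds+\int_t^\infty c.$$
This is convex, nonincreasing and $M$-Lipschitz in $y$, and locally Lipschitz in $t$. For fixed $y$ and almost every $t$,
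$$\partial_tU_t(y)=1_{\{w(t)>y\}}w'(t)-\int\big[(w(t-r)-y)^+-(w(t)-y)^+\big]\nu(dr)-c(t).$$
By convexity, the bracket is at least $1_{\{w(t)>y\}}(w(t-r)-w(t))$. Together with (4), this gives $\partial_tU_t(y)\le0$. Also $\partial_tU_t(0)=-\beta w(t)$ and $U_0(0)\le1$. Thus $\|\beta w\|_1\le1$, and all $U_t$ take values in $[0,1]$.

Put $d_\pm(t)=\int(w(t-r)-w(t))^\pm\nu(dr)$, so that $w'=(d_++c)-(d_-+\beta w)$. For $t>0$,
$$\psi(t):=\lim_{h\downarrow0}\frac{(U_{t-h}-U_t)(w(t))}h=w'(t)^-+d_+(t)+c(t).$$
Hence $\psi=\max\{d_++c,\ d_-+\beta w\}$. In particular, $|w'|\le\psi$ and $d_++d_-\le2\psi$.

Fix $T$ and let $V_T=w(0)+\int_0^T|w'|$. For $s\in[0,h)$, apply Lemma 13 to the functions $U_{s+jh}$ with $s+jh\le T$, and to the points $y_j=w(s+jh)$ for $j\ge1$. Averaging over $s$ gives
$$\int_h^T\frac{(U_{t-h}-U_t)(w(t))}h\,dt\le1+2\sqrt{MV_T}.$$
By Fatou's lemma, $\int_0^T\psi\le1+2\sqrt{MV_T}$. Therefore
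$$V_T\le2+2\sqrt{MV_T}\le2+2M+V_T/2,$$
so $V_T\le4+4M\le8M$. Now let $T\to\infty$ and use $J_\nu(w)=\int_0^\infty(d_++d_-)$. ∎

**Proof of Theorem 6.** The case $n=1$ is trivial, so let $n\ge2$. Let $\rho$ be the stationary distribution.

*Step 1: taboo probabilities.* For $k\in B\subseteq S$, let $\nu_k^B$ be the part of $\nu_k$ due to excursions that stay in $B$, and let $\beta_k^B=\|\nu_k-\nu_k^B\|_1$. By the backward equation and the first-passage decomposition,
$$(p_{kk}^B)'=\nu_k^B*p_{kk}^B-\|\nu_k\|_1\,p_{kk}^B.\tag{5}$$
This is (4) with $\nu=\nu_k^B$, $\beta=\beta_k^B$ and $c=0$.

In a cycle from $k$ to $k$, the expected time spent in $l$ is $\rho_l/\rho_k$ times the expected time spent in $k$. Hence $1+\int r\,\nu_k^B(dr)\le\rho(B)/\rho_k$. Moreover, $p_{ik}^B$ is the convolution of $p_{kk}^B$ with a subprobability measure. So Lemma 14 gives
$$\|\beta_k^Bp_{kk}^B\|_1\le1,\qquad\mathrm{TV}(p_{ik}^B)\le8\rho(B)/\rho_k\quad\text{for all }i.\tag{6}$$

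*Step 2: the decomposition.* For $\ell\in\mathbb Z$ let $B_\ell=\{k:\rho_k<2^{\ell+1}\}$ and $H_\ell=B_\ell\setminus B_{\ell-1}$. Then
$$\sum_\ell2^{-\ell}\rho(B_\ell)=\sum_k\rho_k\sum_{\ell\,:\,2^{\ell+1}>\rho_k}2^{-\ell}\le4n.\tag{7}$$
Fix $i$ and put $w_\ell=p_{ii}^{B_\ell}-p_{ii}^{B_{\ell-1}}\ge0$, so that $p_{ii}=\sum_\ell w_\ell$. Only indices with $i\in B_\ell$ and $H_\ell\ne\emptyset$ contribute, and there are at most $n$ of them. Fix such an index.

The function $w_\ell$ satisfies the hypotheses of Lemma 14 with $\nu=\nu_i^{B_\ell}$, $\beta=\beta_i^{B_\ell}$ and $M=\rho(B_\ell)/\rho_i$. If $i\in H_\ell$, this is Step 1. Otherwise $w_\ell(0)=0$, and subtracting two instances of (5) gives (4) with
$$c=\big(\nu_i^{B_\ell}-\nu_i^{B_{\ell-1}}\big)*p_{ii}^{B_{\ell-1}}.$$
The measure in parentheses has mass at most $\beta_i^{B_{\ell-1}}$, so $\|c\|_1\le1$ by (6).

*Step 3: the variation of a piece.* We claim that
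$$\mathrm{TV}(w_\ell)\le8\cdot4^{-\ell}\rho(B_\ell)\,\rho_i.\tag{8}$$
If $i\in H_\ell$, this follows from (6) and $\rho_i\ge2^\ell$. Otherwise, decomposing at the last exit from $H_\ell$ gives
$$w_\ell=\sum_{k\in H_\ell}p_{ik}^{B_\ell}*e_k,\qquad e_k=\sum_{l\in B_{\ell-1}}R(k,l)\,p_{li}^{B_{\ell-1}}.$$
Consider the stationary chain indexed by $\mathbb R$. The number $\rho_k\|e_k\|_1$ is the probability that $X_0=i$ and that the last state outside $B_{\ell-1}$ before time $0$ was $k$. Thus $\sum_{k\in H_\ell}\rho_k\|e_k\|_1\le\rho_i$. Together with (6) and $\rho_k\ge2^\ell$, this proves (8).

*Step 4: summation.* The measure $\nu_i-\nu_i^{B_\ell}$ contributes at most $2\|\beta w_\ell\|_1\le2$ to $J_{\nu_i}(w_\ell)$. By Lemma 14 and (8),
$$J_{\nu_i}(w_\ell)\le4+4\sqrt8\cdot2^{-\ell}\rho(B_\ell).$$
Summing and using (7), we obtain $\Lambda_i\le(4+16\sqrt8)n<49.3n\le50n-1$. ∎

**Proof of Corollary 7.** Suppose first that $\mathcal M$ is irreducible. Since $p_{ki}=f_{ki}*p_{ii}$ for $k\ne i$,
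$$\sum_kR(i,k)|p_{ki}(t)-p_{ii}(t)|\le\int|p_{ii}(t-r)-p_{ii}(t)|\,\nu_i(dr).$$
Hence $K(\mathcal M)\le\sum_i(1+\Lambda_i)\le50n^2$. For a general chain, add $h>0$ to all off-diagonal rates, let $h\downarrow0$, and apply Fatou's lemma. ∎

## C Proofs of Section 5

### C.1 From the nominal chain to its perturbations

Let $\mathcal N$ be an $\eta$-perturbation of a network $\mathcal M$, and fix a horizon $T<\infty$. We write $\mathbb E_{s,x}$ and $\mathbb E'_{s,z}$ for expectations in $\mathcal M$ and $\mathcal N$ started at time $s$. Under $\mathbb E'$, the symbol $X$ denotes the image of the path under $\alpha$. Integrals of functions of $(t,x)$ are taken along $(t,X_t)$.

A *stopping rule* assigns a time $T_x\in[0,T]$ to each $x\in S$. A pair $(s,x)$ is *live* if $s<T_x$, and $\tau\le T$ is the first time at which $(t,X_t)$ is not live. The *trivial rule* has $T_x=T$ for all $x$.

A bounded Borel function $v\colon[0,T]\times S\to[0,\infty)$ is *excessive* if each $v(\cdot,x)$ is Lipschitz on $[0,T_x]$ and
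$$c_v:=-(\partial_s+Q)v\ge0$$
at almost every live pair. If $v$ is excessive, so is $v\wedge\theta$ for every constant $\theta\ge0$. Define
$$\Gamma_jv(s,x)=\sum_yR_j(x,y)|v(s,y)-v(s,x)|,\qquad\Gamma v=\sum_{j=0}^m\eta_j\Gamma_jv.$$
For an excessive $v$ and a stopping time $\sigma\in[s,\tau]$, Dynkin's formula in $\mathcal N$ and Definition 3 give
$$\Big|\mathbb E'_{s,z}\Big[v(\sigma,X_\sigma)+\int_s^\sigma c_v\Big]-v(s,\alpha(z))\Big|\le\mathbb E'_{s,z}\int_s^\sigma\Gamma v.\tag{9}$$

The estimate that we need concerns only $\mathcal M$:
$$\mathbb E_{s,x}\int_s^\tau\Gamma v\le\kappa\|v\|_\infty\quad\text{for all }(s,x)\text{ and all excessive }v.\tag{$C_\kappa$}$$

**Lemma 15.** *Let $\max_j\eta_j\le\kappa<1$. If $(C_\kappa)$ holds for all stopping rules, then (2) and (3) hold for all formulas $A\,\mathsf U^{[t_1,T]}G$. For $A=S$, it suffices that $(C_\kappa)$ holds for the trivial rule.*

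*Proof. Step 1: transfer to $\mathcal N$.* Fix a rule satisfying $(C_\kappa)$. Let $\bar\kappa$ be the supremum of $\mathbb E'_{s,z}\int_s^\tau\Gamma v$ over all $(s,z)$ and all excessive $v\le1$. It is finite because the rates and the horizon are bounded.

For such a $v$, put $w(s,x)=\mathbb E_{s,x}\int_s^\tau\Gamma v$. By the backward equation, $w$ is excessive with $c_w=\Gamma v$. It vanishes at pairs that are not live, and $w\le\kappa$. Applying (9) to $w$ with $\sigma=\tau$ gives $\bar\kappa\le\kappa+\kappa\bar\kappa$. With $\kappa'=\kappa/(1-\kappa)$, we conclude that
$$\mathbb E'_{s,z}\int_s^\tau\Gamma v\le\kappa'\|v\|_\infty\quad\text{for all excessive }v.\tag{10}$$

*Step 2: the absolute bound.* Take the rule with $T_x=0$ for $x\notin A$, with $T_x=t_1$ for $x\in A\cap G$, and with $T_x=T$ otherwise. A path satisfies the formula exactly when $X_\tau\in G$ and $\tau\ge t_1$. Let $v(s,x)$ be the probability of this event in $\mathcal M$. Then $v$ is excessive and $c_v=0$ at live pairs.

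If $A=S$, then $v$ is also excessive for the trivial rule, because it equals its upper bound $1$ on $[t_1,T]\times G$. Under either hypothesis of the lemma, (10) therefore applies to $v$ and to all $v\wedge\theta$. Now (9) with $\sigma=\tau$ gives (2).

*Step 3: the relative bound.* Start at a live pair with value $v_0>0$, and put $\theta=ev_0$. Let $\sigma$ be the minimum of $\tau$ and the first time at which $v(t,X_t)\ge\theta$. Let $\bar v=\mathbb E'v(\sigma,X_\sigma)$.

The rates of $\mathcal N$ are at least $1-\kappa$ times the corresponding rates of $\mathcal M$. So at a time $t<\sigma$, when $\mathcal N$ is in state $z$,
$$\Gamma v(t,X_t)\le\Gamma(v\wedge\theta)(t,X_t)+\kappa'\sum_{y\ne X_t}R^{\mathcal N}(z,\alpha^{-1}(y))\,(v(t,y)-\theta)^+.$$
A jump to a value above $\theta$ triggers $\sigma$. By the compensation formula for jumps, the integral of the last sum up to $\sigma$ thus has expectation at most $\bar v$. Hence (9) and (10) give $|\bar v-v_0|\le\kappa'(ev_0+\bar v)$. For $\kappa\le1/10$ this implies
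$$e^{-5\kappa}\le1-(e+1)\kappa\le\frac{\bar v}{v_0}\le\frac{1+(e-1)\kappa}{1-2\kappa}\le e^{5\kappa}.$$

Begin at the initial state and repeat this step until $\tau$ is reached. Each step that ends before $\tau$ multiplies the value by at least $e$. Since $v\le1$, there are at most $\lfloor\ln(1/P)\rfloor+1$ steps. The strong Markov property now gives (3). ∎

In Theorems 8 and 10, unbounded intervals follow by letting $T\to\infty$. The bound $2\kappa$ follows from (2) if $\kappa\le1/2$, and is trivial otherwise.

### C.2 The upper bound

**Lemma 16.** *For every CTMC $\mathcal M$ there is a measure $\mu$ on $[0,\infty)$ of mass $K(\mathcal M)$ such that, for all states $x,y$,*
$$\sum_{i,k}R(i,k)\;p_{xi}*|p_{ky}-p_{iy}|\le\mu*p_{xy}.$$

*Proof.* Let $\lambda_i=\sum_kR(i,k)|p_{ki}-p_{ii}|$ and $\mu=\sum_i(\mathbf 1_0+\lambda_i)$. We bound the sum over $k$ for each fixed $i$. If $i=y$, it equals $\lambda_i*p_{xy}$.

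If $i\ne y$, put $B=S\setminus\{i\}$ and $f=\sum_kR(i,k)p_{ky}^B$. Decomposing at the last exit from $i$ gives
$$p_{ky}=p_{ky}^B+p_{ki}*f$$
for every state $k$, where $p_{iy}^B=0$. Therefore $\sum_kR(i,k)|p_{ky}-p_{iy}|\le(\mathbf 1_0+\lambda_i)*f$. Convolving with $p_{xi}$ and using $p_{xi}*f\le p_{xy}$ gives the bound $(\mathbf 1_0+\lambda_i)*p_{xy}$. ∎

**Proof of Theorem 8.** Fix $j$ and let $\mu$ be the measure of Lemma 16 for $\mathcal M_j$. Write the states of $\mathcal M$ as $(x,\hat x)$, where $x\in S_j$ and $\hat x$ collects the other coordinates. Let $p$ be the transition function of $\mathcal M_j$. Let $\hat p$ and $\hat Q$ be the transition function and generator of the remaining components.

For $f\ge0$ on $S$, the triangle inequality and the Chapman–Kolmogorov equation for $\hat p$ give
$$\int_0^t\big(e^{rQ}\Gamma_je^{(t-r)Q}f\big)(x,\hat x)\,dr\le\sum_{y,\hat y}f(y,\hat y)\,\hat p_{\hat x\hat y}(t)\sum_{i,k}R_j(i,k)\big(p_{xi}*|p_{ky}-p_{iy}|\big)(t).$$
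By Lemma 16, the right-hand side is at most
$$\sum_{y,\hat y}f(y,\hat y)\,\hat p_{\hat x\hat y}(t)\,(\mu*p_{xy})(t)=\int_{[0,t]}\big(e^{r\hat Q}e^{(t-r)Q}f\big)(x,\hat x)\,\mu(dr).$$

If $v$ is excessive for the trivial rule, then
$$v(s,\cdot)=e^{(T-s)Q}v(T,\cdot)+\int_s^Te^{(t-s)Q}c_v(t,\cdot)\,dt.$$
Since $\Gamma_j$ is subadditive and positively homogeneous, we may apply the preceding estimate to $v(T,\cdot)$ and to each $c_v(t,\cdot)$ and add the results. This yields
$$\mathbb E_{s,(x,\hat x)}\int_s^T\Gamma_jv\le\int_{[0,T-s]}\big(e^{r\hat Q}v(s+r,\cdot)\big)(x,\hat x)\,\mu(dr)\le K(\mathcal M_j)\|v\|_\infty.$$
Multiplying by $\eta_j$ and summing proves $(C_\kappa)$ for the trivial rule. As $K(\mathcal M_j)\ge1$, we have $\eta_j\le\kappa$ for all $j$. Lemma 15 and Corollary 7 complete the proof. ∎

### C.3 The lower bound

**Proof of Theorem 9.** Let $\Sigma=\sum_jn_j^2\eta_j$. The case $\Sigma=0$ is trivial. By decreasing the tolerances, we may assume $0<\Sigma\le1$. Let $L$ be a large parameter.

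*The components.* For a component of size $n$, put $k=\lceil(n-2)/2\rceil$ and $d=\lfloor(n-2)/2\rfloor+1$. Then $k+1+d=n$, and $k(d-1)\ge n^2/16$ because $n\ge4$. The component consists of a path $0,\dots,k$ and $d$ traps.

- Each path vertex has mass $1/(k+1)$, and each path edge has conductance $1$.
- Trap $l\in\{1,\dots,d\}$ has mass $2^{l-1}$. An edge of conductance $L^{-2l}$ joins it to vertex $0$ if $l$ is odd, and to vertex $k$ if $l$ is even.

The rate along an edge is its conductance divided by the mass of the source. Let $C_l$ consist of the path and the traps with index at most $l$. For $0\le l\le d$, its mass is $2^l$.

*The clock and the goal.* Let $d^*=\max_jd_j$ and $p=2^{-\sum_jd_j}$. The clock is a pure birth chain that runs through $1/p$ rounds and then stops. A round consists of phases $l=d^*,\dots,1$ with mean durations $L^{2l+1}$, followed by a check phase with mean duration $1/L$. The goal $G$ is that the clock is in a check phase and every component is in its set $C_0$.

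*The perturbation.* Consider a component with tolerance $\eta$ and a phase $l$ with $2\le l\le d$. Multiply by $1+\eta$ the rates of the path edges that point away from the end carrying trap $l$. The component remains reversible. The mass of a path vertex at distance $r$ from that end is multiplied by $(1+\eta)^r$, and each trap receives the factor of its end. No other rates are changed.

*The limit $L\to\infty$.* The masses do not depend on $L$. Edges not inside $C_l$ have rates $O(L^{-2l-2})$. The chain restricted to the connected set $C_l$ is reversible with conductances at least $L^{-2l}$, so its spectral gap is $\Omega(L^{-2l})$.

In the limit, phase $l$ therefore resamples a state in $C_l$ in proportion to the current masses on $C_l$, and leaves all other states fixed. The components are resampled independently, since they are independent given the clock. Nothing moves during a check phase. Phase $d^*$ resamples every component completely, so the rounds are independent.

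A component is in $C_0$ at the check exactly when it is in $C_{l-1}$ after phase $l$, for each $l=d,\dots,1$. In $\mathcal M$, each of these steps has conditional probability $1/2$. So a round reaches $G$ with probability $p$.

Now consider a phase $2\le l\le d$ in $\mathcal N$. Trap $l$ keeps its mass, trap $l-1$ gains a factor of at least $1+k\eta$, and no mass decreases. Since $k\eta\le1$, the conditional probability is at least
$$\frac{2+k\eta}{4+k\eta}\ge\frac12\Big(1+\frac{k\eta}5\Big).$$
Thus a round of $\mathcal N$ reaches $G$ with probability $p'\ge p(1+\Sigma/80)$, and $1-p'\le(1-p)e^{-p\Sigma/80}$. In the limit, the probabilities of ever reaching $G$ differ by
$$(1-p)^{1/p}-(1-p')^{1/p}\ge\tfrac14\big(1-e^{-\Sigma/80}\big)>\Sigma/400.$$
It remains to choose first $L$ and then $t$ large enough. ∎

## D Proofs of Section 6

We use the notation of Appendix C.1.

**Lemma 17.** *Consider a network, a stopping rule and an excessive function $v\le1$. Let $\tau^\circ$ be the minimum of $\tau$ and the time of the first global transition. For $j\ge1$ and all $(s,x)$,*
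$$\mathbb E_{s,x}\int_s^{\tau^\circ}\Gamma_jv\le10^4n_j^3.$$

*Proof. Step 1: reductions.* Shift time so that $s=0$. Let $\gamma(x)=\sum_yR_0(x,y)$. Let $X$ now be the parallel composition, with generator $Q^{\|}$, and add an alarm that rings at rate $\gamma(X_t)$. Let $\tau^\circ$ be the first time at which the alarm rings or $(t,X_t)$ is not live. This does not change the expectation in the lemma. The process $X$ keeps running after $\tau^\circ$.

Since $v\ge0$, we have
$$c:=-(\partial_s+Q^{\|}-\gamma)v\ge c_v\ge0\tag{11}$$
at almost every live pair. From now on we use only $c\ge0$.

We may assume that $\mathcal M_j$ is irreducible. Indeed, adding $h>0$ to all its off-diagonal rates and replacing $v$ by $v+n_jh(T-s)$ preserves $c\ge0$. The claim then follows by rescaling and letting $h\downarrow0$.

Call
$$\xi=\int^{\tau^\circ}c+v(\tau^\circ,X_{\tau^\circ})\,1_{\{\text{no alarm by }\tau^\circ\}}$$
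the *payoff*, where the integral begins at the starting time. By (11) and Dynkin's formula, $v(s,x)=\mathbb E_{s,x}\xi$.

*Step 2: conditioning.* Write $X=(Y,W)$, where $Y$ is component $j$. Let $\mathbb E^W$ denote expectation given the entire path of $W$. Fix $i\in S_j$ and abbreviate $u=p_{ii}$, $\nu=\nu_i$ and $\Lambda=\Lambda_i$, all taken in $\mathcal M_j$.

For $s\in[0,T]$, let $g_k(s)\ge0$ be the expected payoff, given $W$, when $Y$ is started afresh in $k$ at time $s$. Put
$$b(s)=g_i(s),\qquad a(s)=\Pr\nolimits^W(Y_s=i,\ s<\tau^\circ).$$
All these functions are set to $0$ outside $[0,T]$.

The value $a(s)$ depends only on $W$ up to time $s$. Given this part of $W$, the mean of $g_k(s)$ is $v(s,(k,W_s))$. By Jensen's inequality,
$$\mathbb E\int_0^{\tau^\circ}1_{\{Y_s=i\}}\Gamma_jv\le\mathbb E\int a(s)\sum_kR_j(i,k)|g_k(s)-b(s)|\,ds.\tag{12}$$
Similarly, the strong Markov property and $v\le1$ give
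$$\mathbb E\,b(\sigma)\le1\tag{13}$$
for every finite stopping time $\sigma$ of $X$ and the alarm.

*Step 3: the increments of $a$.* Let $\sigma_0$ be the first time at which $Y=i$, and let $\sigma_1$ be the first such time at or after $\tau^\circ$. The strong Markov property of $Y$, given $W$, shows that
$$a(s)=\mathbb E^W\big[u(s-\sigma_0)-u(s-\sigma_1)\big]\qquad(s\in\mathbb R).$$
Define
$$\Theta=\iint b(s+r)\,|\Delta_ra(s)|\,ds\,\nu(dr).$$
Inserting the formula for $a$ gives
$$\Theta\le\int_0^\infty\mathbb E^W\big[b(\sigma_0+t)+b(\sigma_1+t)\big]\int|u(t)-u(t-r)|\,\nu(dr)\,dt.$$
The same argument bounds $\int b\,|da|$, with the measure $|du|$ in place of the inner integral. By (5) with $B=S_j$, we have $\mathrm{TV}(u)\le1+\Lambda$. So (13) yields
$$\mathbb E\,\Theta\le2\Lambda,\qquad\mathbb E\int b\,|da|\le2(1+\Lambda).\tag{14}$$

*Step 4: interrupted excursions.* Put
$$\omega(s)=\sum_kR_j(i,k)\Big|g_k(s)-\int b(s+r)f_{ki}(r)\,dr\Big|.$$
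We claim that, with $c$ and $\gamma$ evaluated at time $s$ in state $(i,W_s)$,
$$\mathbb E\int a\,(\omega+c+\gamma b)\,ds\le2.\tag{15}$$

Start $Y$ in $k\ne i$ at time $s$, and let $\sigma$ be its hitting time of $i$. If $\tau^\circ\ge\sigma$, the payoff remaining at time $\sigma$ has conditional mean $b(\sigma)$. Therefore
$$\big|g_k(s)-\mathbb E^Wb(\sigma)\big|\le\mathbb E^W[\text{payoff collected before }\sigma]+\mathbb E^W[b(\sigma);\ \tau^\circ<\sigma].$$

In the original process, the unstopped chain starts an excursion from $i$ through $k$ at rate $a(s)R_j(i,k)$. The payoffs collected in different excursions and during sojourns in $i$ are disjoint parts of $\xi$. At most one excursion is interrupted by $\tau^\circ$, and it ends at $\sigma_1$. Hence
$$\int a\,(\omega+c)\,ds\le\mathbb E^W\xi+\mathbb E^W[b(\sigma_1);\ Y_{\tau^\circ}\ne i].$$
If the alarm stops the process while $Y=i$, then $\sigma_1=\tau^\circ$. So $\int a\gamma b\,ds\le\mathbb E^W[b(\sigma_1);\ Y_{\tau^\circ}=i]$. Adding these inequalities and using $\mathbb E\xi\le1$ and (13) proves (15).

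*Step 5: the product $ab$.* For almost every $W$, the times at which $(s,(i,W_s))$ is live form finitely many maximal intervals $[s_1,s_2)$. The function $a$ vanishes outside them. On the closure of each, $b$ is Lipschitz and satisfies, almost everywhere, the backward equation
$$-b'=\sum_kR_j(i,k)(g_k-b)-\gamma b+c.$$
On these intervals we therefore have
$$\Big|b'+\int\Delta_rb\;\nu(dr)\Big|\le\omega+c+\gamma b.\tag{16}$$

The product $\phi=ab$ has compact support and bounded variation, and
$$d\phi=b\,da+ab'\,ds,\qquad\Delta_r\phi=a\,\Delta_rb+b(\cdot+r)\,\Delta_ra.\tag{17}$$
Define the finite signed measure
$$\zeta=-d\phi-\Big(\int\Delta_r\phi\;\nu(dr)\Big)ds.$$
By (14)–(17),
$$\mathbb E\|\zeta\|_1\le2(1+\Lambda)+2+2\Lambda=4(1+\Lambda).$$

As an identity of measures on $\mathbb R$, the renewal equation (5) for $u$ reads
$$du+\Big(\int\big(u(t)-u(t-r)\big)\nu(dr)\Big)dt=\mathbf 1_0.$$
Integrating $\phi(s+\cdot)$ against both sides and integrating by parts gives $\phi(s)=\int u(t-s)\,\zeta(dt)$ at every continuity point $s$ of $\phi$. Consequently, $J_\nu(\phi)\le\Lambda\|\zeta\|_1$.

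*Step 6: conclusion.* By the definition of $\omega$ and by (17),
$$\int a\sum_kR_j(i,k)|g_k-b|\,ds\le\int a\omega\,ds+\iint a\,|\Delta_rb|\,ds\,\nu(dr)\le\int a\omega\,ds+J_\nu(\phi)+\Theta.$$
The expectation of the right-hand side is at most
$$2+4\Lambda(1+\Lambda)+2\Lambda\le4(1+\Lambda)^2\le10^4n_j^2,$$
where the last step is Theorem 6. Summing (12) over $i\in S_j$ proves the lemma. ∎

**Proof of Theorem 10.** Let $T\le\sup I$ be finite, fix a stopping rule, and let $v\le1$ be excessive. The global transitions cut $[s,\tau]$ into segments, whose expected number is at most $1+D$. By the strong Markov property, Lemma 17 applies at the start of each segment. Hence
$$\mathbb E_{s,x}\int_s^\tau\Gamma_jv\le(1+D)\,10^4n_j^3\qquad(j\ge1).$$
Moreover, $\Gamma_0v$ is at most the total rate of global transitions, so $\mathbb E_{s,x}\int_s^\tau\Gamma_0v\le D$. Thus $(C_\kappa)$ holds for every stopping rule. Since $\eta_j\le\kappa$ for all $j\ge0$, Lemma 15 applies. ∎

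**Proof of Corollary 12.** Theorem 10 applies with any state $z$ and its image $\alpha(z)$ as initial states. So the probabilities of $A\,\mathsf U^IG$ from $z$ and from $\alpha(z)$ differ by at most $\theta$, for all $A,G\subseteq S$. The same holds for long-run probabilities, which are the limits of the probabilities of $\lozenge^{[t,t]}G$ as $t\to\infty$.

We show by structural induction that
$$\alpha^{-1}\big(\mathrm{Sat}(\Phi^{-\theta})\big)\subseteq\mathrm{Sat}^{\mathcal N}(\Phi)\subseteq\alpha^{-1}\big(\mathrm{Sat}(\Phi^{\theta})\big).$$
Atomic propositions and conjunctions are immediate, and negation exchanges the two inclusions. Until is monotone in both arguments, so the induction hypothesis gives
$$\Pr\nolimits_{\alpha(z)}^{\mathcal M}\big(\Phi^{-\theta}\,\mathsf U^I\Psi^{-\theta}\big)-\theta\le\Pr\nolimits_z^{\mathcal N}\big(\Phi\,\mathsf U^I\Psi\big)\le\Pr\nolimits_{\alpha(z)}^{\mathcal M}\big(\Phi^{\theta}\,\mathsf U^I\Psi^{\theta}\big)+\theta.$$
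This proves both inclusions for the operator $\mathsf P$. The argument for $\mathsf S$ is the same. ∎
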